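# Inverse Optimal Control One Sample Short of the Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery matrix of Jin, Kulić, Mou and Hirche gives the weights of a cost function by linear algebra once an observed trajectory segment satisfies a rank condition. This article shows that the condition is a worst-case computational threshold, already for linear-quadratic problems with exact data and a known horizon and terminal condition. From any system of homogeneous polynomial equations we build a multi-input regulator and a segment whose consistent weights correspond exactly to the positive solutions, while one more sample always fulfils the rank condition. Deciding whether consistent weights exist is therefore complete for the existential theory of the reals. Unless NP = RP, the weights cannot be estimated to relative error 1/4 in polynomial time, even when the first sample determines them. If the rank falls short by $d\ge1$, consistency of an instance of size $S$ is decidable in time $S^{O(d)}$ for a finite horizon given in unary, and in time $2^{O(d)}S^{O(1)}$ for one input and an infinite horizon. Under the exponential time hypothesis, both exponents are optimal up to constant factors.

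## 1 Introduction

Inverse optimal control (IOC) infers the objective of an agent from its motion. The objective is usually modelled as a combination of known features, so the task is to find their weights. In applications such as motion prediction, the weights are needed before the motion has ended. The number of samples that a method must wait for is then a central measure of its quality.

Jin et al. (2021) treat this situation with the *recovery matrix*. For $n$ states, $m$ inputs and $r$ features, each sample adds $m$ rows, and the weights are obtained when the rank reaches $r+n-1$. The term $n$ appears because the unseen future is represented by a free costate. If the horizon and terminal condition are known, however, that costate is itself a function of the weights. Far fewer samples may then determine the weights, and one may hope for an efficient method that stops much earlier. This article shows that, in the worst case, no such method exists under standard complexity assumptions.

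### 1.1 Related Work

The inverse linear quadratic regulator (LQR) problem goes back to Kalman (1964). It is convex when the feedback gain is known (Boyd et al., 1994) or when complete trajectories are observed exactly (Keshavarz et al., 2011; Zhang et al., 2019). For segments, Jin et al. (2021) and Molloy et al. (2020) give sufficient rank conditions for recovery. The closest recent work is that of Jin, Li and Fridovich-Keil (2026), who study identifiability when only the first action of each receding-horizon plan is seen. They solve the resulting polynomial systems by homotopy continuation.

Hardness is known for other inverse problems, including inverse optimization with noisy data (Aswani et al., 2018) and partial inverse problems on graphs (Gassner, 2010). We are not aware of an earlier hardness result for unconstrained LQR with exact data and a known horizon. The idea of realizing arbitrary algebraic sets as solution sets follows the universality theorems that began with Mnëv (1988).

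### 1.2 Contributions

We measure a segment by its *rank deficit* $d$, the amount by which it misses the rank condition. For linear-quadratic problems we prove the following.

1) With $d=1$, a segment has at most two optimal continuations. In general, the positive solutions of any homogeneous polynomial system in $d$ variables occur at deficit $d$, one sample before the rank condition holds (Lemma 1 and Theorem 1).

2) At that point, consistency is complete for the existential theory of the reals, $\exists\mathbb R$. Uniquely determined weights cannot be approximated in polynomial time unless NP = RP (Corollaries 1 and 2). The number of inputs grows in these instances.

3) Under the exponential time hypothesis (ETH), deciding consistency costs $S^{\Theta(d)}$ for finite horizons, and $2^{\Theta(d)}S^{O(1)}$ for one input and an infinite horizon (Corollary 3 and Theorem 2).

4) Infinite-horizon consistency remains $\exists\mathbb R$-complete for the usual diagonal cost matrices (Theorem 3).

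Section 2 formulates the problem. Section 3 studies the rank deficit and gives the main construction. Section 4 derives the complexity bounds, Section 5 works through an example, and Section 6 concludes.

### Notation

A prime denotes transposition, $\operatorname{col}\{\cdot\}$ is a stacked vector, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise. On real polynomials in $X_1,X_2,\dots$ we use the classical Fischer inner product (see Reznick, 1992). Distinct monomials are orthogonal in it, and $\langle X^\alpha,X^\alpha\rangle=\alpha!$.

## 2 Problem Formulation

Consider a controllable plant and a cost

$$x_{k+1}=Ax_k+Bu_k,\qquad J=\sum_{k=0}^{T}\omega'\phi(x_k,u_k),\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The features $\phi_1,\dots,\phi_r$ are positive semidefinite quadratic forms in $(x,u)$ whose sum is positive definite. There are three settings.

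- **Case I:** $T$ is finite and $x_{T+1}$ is free.
- **Case II:** $T$ is finite and $x_{T+1}=0$, which is assumed feasible.
- **Case III:** $T=\infty$.

In each case, every $\omega>0$ has a unique optimal trajectory from $x_0$.

The observer receives $l\le T+1$ samples $\xi_k=(x_k,u_k)$, $0\le k<l$, that obey the dynamics. A vector $\omega>0$ is *consistent* if its optimal trajectory begins with these samples. The *consistency problem* asks whether such a vector exists. The *recovery problem* asks for an estimate $\hat\omega$, whose error is measured as in Jin et al. (2021):

$$\operatorname{err}(\hat\omega)=\inf_{c>0}\|c\hat\omega-\omega\|/\|\omega\|.\tag{2}$$

The plant, features and samples are rational. The observer is also told the case and the horizon, which only strengthens the lower bounds. The size $S$ of an instance is its bit length, plus $T$ when $T$ is finite.

## 3 The Rank Deficit

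This section defines the deficit, describes the consistent weights when it equals one, and then shows how complicated they can be in general.

### 3.1 Definition of the Rank Deficit

**Definition 1.** Let $H(l)\in\mathbb R^{ml\times(r+n)}$ be the matrix for which $H(l)\operatorname{col}\{\omega,\lambda\}$ is the gradient of

$$\sum_{k=0}^{l-1}\omega'\phi(x_k,u_k)+\lambda'x_l\tag{3}$$

with respect to $u_0,\dots,u_{l-1}$ at the observed samples. Here the states are eliminated using (1). The *rank deficit* is

$$d=r+n-1-\operatorname{rank}H(l).$$

If $\omega$ is consistent and $\lambda_l$ is its costate, then $\operatorname{col}\{\omega,\lambda_l\}\in\ker H(l)$. The *rank condition* $d=0$ therefore determines $\omega$ up to scale. Counting rows shows that it requires

$$l\ge\lceil (r+n-1)/m\rceil .\tag{4}$$

Both facts are due to Jin et al. (2021).

**Remark.** The matrix in that paper is

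$$H(l)\begin{bmatrix}I&0\\ \partial\phi'/\partial x_l&A'\end{bmatrix},$$

which uses the additional sample $\xi_l$. For invertible $A$ it has the same rank as $H(l)$. One sample can thus be saved at no cost, as is implicit in Molloy et al. (2020). We count samples after making this saving.

### 3.2 Deficit One

**Lemma 1 (Two Continuations).** *If $d=1$, then either there are at most two consistent weight vectors up to scale, or all consistent weights generate the same complete trajectory.*

*Proof.* See Appendix A. ∎

Section 5 shows that two different continuations can occur.

### 3.3 Arbitrary Deficit

The main construction needs the unseen part of a trajectory to evaluate a polynomial in the weights. The cost must nevertheless stay strictly convex in the trajectory and linear in the weights. The next lemma achieves this.

**Lemma 2 (Polynomial Evaluation).** *Let $I$ be a nonempty finite set, $\theta_i>0$ for $i\in I$, and $L=\sum_{i\in I}\theta_iX_i$. Let $\mathcal P$ be the span of the monomials of degrees $1,\dots,D$ in these variables. Suppose that $\varepsilon>0$ and that $\|F\|^2-2\varepsilon\langle LF,F\rangle$ is positive definite on $\mathcal P$. Let $F$ minimize*

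$$\|F\|^2-2\varepsilon\langle L(1+F),F\rangle$$

*over $\mathcal P$. Then there is $\gamma\ne0$ such that $\langle p,F\rangle=\gamma\,p(\theta)$ for every homogeneous $p\in\mathcal P$ of degree $D$.*

*Proof.* See Appendix B. ∎

Let $p_1,\dots,p_s$ be nonconstant homogeneous rational polynomials in $d$ variables. Write $I_j$ for the set of variables occurring in $p_j$. Let $\mathcal P_j$ be the span of the monomials of degrees $1,\dots,\deg p_j$ in those variables.

**Theorem 1.** *For every $\nu\ge1$ there are a plant with orthogonal $A$ and $n=m\nu$, a set of $r=d+1$ features, and samples $\xi_0,\dots,\xi_{\nu-1}$ with the following properties. They hold in all three cases, for every $T\ge2\nu$.*

*(a) For each $1\le l\le\nu$, the weights consistent with the first $l$ samples are exactly*

$$\omega=\operatorname{col}\{\theta,\ E(\theta)/d\},\qquad \theta>0,\quad p_1(\theta)=\dots=p_s(\theta)=0.\tag{5}$$

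*Here $E$ is a rational function, homogeneous of degree one, with $\frac12\mathbf 1'\theta\le E(\theta)\le\mathbf 1'\theta$ for $\theta>0$.*

*(b) For $l\le\nu$, $H(l)$ has full row rank. In particular, the deficit at $l=\nu$ is $d$.*

*(c) Along the optimal trajectory of any consistent $\omega$, the rank condition holds at $l=\nu+1$. This length attains (4).*

*The construction takes time polynomial in $\nu$, $d$, $\sum_j\dim\mathcal P_j$ and the bit length of the $p_j$.*

*Proof.* **Step 1: the plant.** Let $x_k=\operatorname{col}\{y_k,\dots,y_{k+\nu-1}\}$, where $y_k\in\mathbb R^m$ and

$$y_{k+\nu}=y_k+u_k.\tag{6}$$

This plant is controllable, and $A$ is a permutation matrix. The pair $(x_k,u_k)$ is an invertible linear function of $(y_k,\dots,y_{k+\nu})$. Divide the coordinates of $y$ as

$$y=(a;\ b,c,e;\ h,F_1,\dots,F_s),$$

where $a,b\in\mathbb R$, $c\in\mathbb R^s$, $e,h\in\mathbb R^d$ and $F_j\in\mathcal P_j$. Put $z=(h,F_1,\dots,F_s)$, and write $a(k),b(k),\dots$ for the parts of $y_k$. In this proof the norm is the Fischer norm on the $F_j$ and Euclidean on the other parts.

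**Step 2: the features.** For $w=(b,c,e,z)$ and $1\le i\le d$, define the quadratic form

$$\psi_i(w)=bh_i+\sum_{j:\,i\in I_j}\langle X_i(b+F_j),F_j\rangle+\sum_{j=1}^s c_j\langle p_j,F_j\rangle+e_i\mathbf 1'h-e'h .$$

Choose a rational $\varepsilon>0$ with $2\varepsilon|\psi_i(w)|\le\|w\|^2/(2\nu+2)$ for all $i$ and $w$. Summing the absolute values of the coefficients gives such an $\varepsilon$ of polynomial bit length. The features at time $k$ are

$$\begin{aligned}
\phi_i&=\frac1{\nu+1}\sum_{j=0}^{\nu}\|y_{k+j}\|^2-2\varepsilon\,\psi_i\big(b(k),c(k),e(k),z(k+\nu)\big),\quad i\le d,\\
\phi_r&=d\,\big(b(k+\nu)-a(k)\big)^2 .
\end{aligned}\tag{7}$$

The first $d$ features are positive definite, and the last is positive semidefinite.

**Step 3: the data.** Set $a(0)=2$ and $b(\nu)=1$, and set all other coordinates of $y_0,\dots,y_{2\nu-1}$ to zero. This specifies $\nu$ samples.

Split any feasible trajectory from $x_0$ as $y=y^\circ+y^\perp$. The part $y^\circ$ retains only $a(0)$ and

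$$w=\big(b(\nu),c(\nu),e(\nu),z(2\nu)\big).$$

No term of (7) multiplies a retained coordinate by one that is not retained. Hence $J(y)=J(y^\circ)+J(y^\perp)$. Since $T\ge2\nu$, the boundary conditions leave $w$ free and allow $y^\perp=0$. The optimal trajectory therefore has $y^\perp=0$.

Write $\omega=\operatorname{col}\{\theta,\omega_r\}$ and $\sigma=\mathbf 1'\theta$. Both $y_\nu$ and $y_{2\nu}$ occur in exactly $\nu+1$ stages. Up to a constant, $J(y^\circ)$ thus equals

$$d\,\omega_r(b-2)^2+Q_\theta(w),\qquad Q_\theta(w)=\sigma\|w\|^2-2\varepsilon\sum_i\theta_i\psi_i(w).\tag{8}$$

The first sample reveals $y_\nu$. So for every $1\le l\le\nu$, the vector $\omega$ is consistent exactly when the minimizer of (8) has $(b,c,e)=(1,0,0)$.

**Step 4: proof of (a).** Let $z(\theta)$ minimize $Q_\theta(1,0,0,z)$, and let $E(\theta)$ be the minimum. The function $E$ is rational and homogeneous of degree one. Taking $z=0$ gives $E\le\sigma$, and $Q_\theta(w)\ge\sigma\|w\|^2/2$ gives $E\ge\sigma/2$.

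Scale $\omega$ so that $\sigma=1$. The minimization over $z$ separates. It gives $h=\varepsilon\theta$, and each $F_j$ is the minimizer in Lemma 2.

By strict convexity, $\omega$ is consistent exactly when the derivatives of (8) in $b$, $c$ and $e$ also vanish at $(1,0,0,z(\theta))$. These derivatives are

$$\begin{aligned}
\partial_{c_j}&=-2\varepsilon\langle p_j,F_j\rangle=-2\varepsilon\gamma_j\,p_j(\theta),\qquad \gamma_j\neq0,\\
\partial_e&=-2\varepsilon\,(\theta\,\mathbf 1'h-\sigma h)=0,\\
\partial_b&=-2d\,\omega_r+2E(\theta).
\end{aligned}$$

The last line uses Euler's identity for $Q_\theta$, together with $b=1$, $c=0$, $e=0$ and $\partial_zQ_\theta=0$. This proves (5).

**Step 5: proof of (b) and (c).** The last $n$ columns of $H(l)$ form $[A^{l-1}B,\dots,B]'$. For the plant (6), this matrix has rank $ml$ when $l\le\nu$. This proves (b).

Now fix a consistent $\omega$ with $\sigma=1$, and let $\operatorname{col}\{\hat\theta,\hat\omega_r,\hat\lambda\}\in\ker H(\nu+1)$. Use $y_\nu,\dots,y_{2\nu}$ as the independent variables in (3). Since $x_{\nu+1}=\operatorname{col}\{y_{\nu+1},\dots,y_{2\nu}\}$, stationarity in these last $\nu$ blocks expresses $\hat\lambda$ linearly in $\hat\omega$.

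All terms of the cost that contain $y_\nu$ occur in (3). Its derivatives in $e(\nu)$ and $b(\nu)$ are therefore those of (8), with the weights $\hat\omega$. Put $\hat\sigma=\mathbf 1'\hat\theta$.

- Stationarity in $e(\nu)$ reads $\hat\theta\,\mathbf 1'h=\hat\sigma h$. Since $h=\varepsilon\theta$, this gives $\hat\theta=\hat\sigma\theta$.
- Stationarity in $b(\nu)$ then gives $d\,\hat\omega_r=\hat\sigma E(\theta)$.

Thus $\hat\omega=\hat\sigma\omega$, and the kernel is one-dimensional. Finally, $1\le d\le m$ gives $\lceil(r+n-1)/m\rceil=\nu+1$. ∎

**Remark.** In these instances every row of the recovery matrix raises its rank until the last sample is reached. The last sample displays $h=\varepsilon\theta/\sigma$, which is a solution of the polynomial system. The theorem also shows that Lemma 1 has no analogue at $d=2$. The polynomial $\prod_{j=1}^N(\theta_1-j\theta_2)$ gives $N$ different continuations, for any $N$.

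## 4 Complexity of IOC below the Rank Condition

We use the following published results.

- **(F1)** Deciding whether rational polynomials of degree at most two have a common real zero is $\exists\mathbb R$-complete, and hence NP-hard (Schaefer and Štefankovič, 2017).
- **(F2)** If a polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula, then NP = RP (Valiant and Vazirani, 1986).
- **(F3)** Under ETH, 3-SAT with $N$ variables and $M$ clauses has no $2^{o(N+M)}$-time algorithm (Impagliazzo et al., 2001). Also, $k$-clique on $N$ vertices has no $f(k)N^{o(k)}$-time algorithm for any computable $f$ (Chen et al., 2006).
- **(F4)** Consider $q$ polynomial equations and inequalities of degree at most $D\ge2$ in $v$ variables, with $\tau$-bit integer coefficients. Their solvability is decidable in time $(qD)^{O(v)}\tau^{O(1)}$. Within the same bound, one can compute a real univariate representation of a point in each connected component of the solution set (Renegar, 1992; Basu et al., 2006, Chapter 13).

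### 4.1 One Sample Short

**Corollary 1 (Consistency).** *In each of Cases I–III, consistency is $\exists\mathbb R$-complete. Hardness holds for the instances of Theorem 1 with any fixed $l=\nu$.*

*Proof.* In Cases I and II, the Karush–Kuhn–Tucker conditions are necessary and sufficient. They are polynomial in the weights, the costates and the unseen trajectory. In Case III, the optimal gain $K$ is given by the unique positive semidefinite solution $P=G'G$ of the Riccati equation. This equation, the gain equation and $u_k=Kx_k$ can be written as polynomial equations in $(\omega,G,K)$. So the problem lies in $\exists\mathbb R$.

For hardness, take a system as in (F1). Replace each unknown by $(\theta_i^+-\theta_i^-)/\theta_*$, multiply each equation by $\theta_*^2$, and discard zero polynomials. The resulting homogeneous system has a positive solution exactly when the original system has a real one. Apply Theorem 1. ∎

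The difficulty persists when the data are known to be optimal and to identify the weights.

**Corollary 2 (Recovery of Unique Weights).** *Fix $l\ge1$ and one of Cases I–III. Unless NP = RP, no polynomial-time algorithm achieves $\operatorname{err}(\hat\omega)\le1/4$ from $l$ samples on all instances with the following properties:*

1) *the first sample determines the true weights up to scale;*
2) *these weights can be scaled to lie in $[1/2,2]$;*
3) *$A$ is orthogonal, and the rank condition holds with $l+1=\lceil(r+n-1)/m\rceil$ samples.*

*Proof.* Take a 3-CNF formula in $N$ variables with exactly one satisfying assignment. Introduce unknowns $\theta_*,\theta_1,\dots,\theta_N$ and the equations

$$(\theta_j-\theta_*)(\theta_j-2\theta_*)=0,$$

where $\theta_j=2\theta_*$ means "true". For each clause, require a product of linear forms to vanish. The product has the factor $\theta_j-2\theta_*$ for a positive literal and $\theta_j-\theta_*$ for a negative one.

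To read off variable $i$, put $M=4(N+2)$. Add $M$ unknowns constrained to equal $\theta_i$ and $M$ unknowns constrained to equal $3\theta_*-\theta_i$. The system has one positive solution up to scale. With $\theta_*=1$, Theorem 1 for $\nu=l$ gives an instance with all three properties.

Let $g$ be the unit vector with entries $1/\sqrt{2M}$ on the first group of added unknowns, $-1/\sqrt{2M}$ on the second, and zero elsewhere. Then $g'\omega=\pm\sqrt{M/2}$, and the sign gives the value of variable $i$. Moreover,

$$\|\omega\|^2\le5M+4(N+2)=6M,\qquad\text{so}\qquad \tfrac14\|\omega\|<\sqrt{M/2}.$$

If $\operatorname{err}(\hat\omega)\le1/4$, then $g'\hat\omega$ has the sign of $g'\omega$. Repeating this for each $i$ finds the assignment, and (F2) applies. ∎

**Remark.** The next sample solves a rational linear system of polynomial size, so it has polynomial bit length. Once it arrives, Gaussian elimination on $H(l+1)$ recovers the weights exactly. Thus one sample suffices for identification, whereas polynomial-time recovery needs exactly the number in (4), unless NP = RP. That number can be arbitrarily large.

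### 4.2 The Price of a Rank Deficit

**Corollary 3 (Finite Horizon).** *In Cases I and II, consistency at deficit $d\ge1$ is decidable in time $S^{O(d)}$. Under ETH, it is not decidable in time $f(d)S^{o(d)}$ for any computable $f$, in any of Cases I–III.*

*Proof.* Since $\dim\ker H(l)=d+1$, the consistent weights with $\mathbf 1'\omega=1$ lie in an affine space of dimension at most $d$, found by linear algebra. Parametrize it as $\omega(\tau)$.

Parametrize the feasible input sequences affinely as well. The cost becomes a quadratic function of at most $m(T+1)$ free variables, with coefficients affine in $\tau$. Its Hessian is nonsingular whenever $\omega(\tau)>0$. By Cramer's rule, agreement with the samples is then a system of polynomial equations in $\tau$ of degree at most $m(T+1)$. Interpolation expands these polynomials in time $S^{O(d)}$. Add the inequalities $\omega(\tau)>0$ and apply (F4).

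For the lower bound, take a simple graph on $\{1,\dots,N\}$ with at least one edge, and let $2\le k\le N$. For $1\le i<j\le k$, set

$$p_{ij}=\prod_{(\alpha,\beta)}\big((\theta_i-\alpha\theta_*)^2+(\theta_j-\beta\theta_*)^2\big),$$

where the product runs over ordered pairs of adjacent vertices. These polynomials have a common positive zero exactly when the graph has a $k$-clique. Each has three variables and degree at most $2N^2$, so its space $\mathcal P_{ij}$ has dimension $O(N^6)$. Theorem 1 gives an instance with $S=N^{O(1)}$ and $d=k+1$. Now use (F3). ∎

**Remark.** One sample raises the rank by at most $m$. For fixed $m$ and a finite horizon, consistency one sample short of the rank condition is therefore decidable in polynomial time. This explains why $m$ grows in Theorem 1.

### 4.3 Single-Input Systems

Let $m=1$ and consider Case III. In controller form, $x_k$ corresponds to scalars $(y_k,\dots,y_{k+n-1})$, and $(x_k,u_k)$ corresponds to $(y_k,\dots,y_{k+n})$. If $\omega'\phi=\sum_{i,j}W_{ij}y_{k+i}y_{k+j}$ with $W$ symmetric, define its *symbol*

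$$\Psi_\omega(\zeta)=\sum_{i,j}W_{ij}\zeta^{j-i}.$$

For $\omega>0$ the symbol is positive on the unit circle. Call a polynomial *stable* if its roots lie in the open unit disc, and let $\mathsf s$ be the forward shift.

We use the discrete-time form of the return difference identity of Kalman (1964). The optimal feedback is $\chi(\mathsf s)y_k=0$, where $\chi$ is the unique stable monic polynomial of degree $n$ such that

$$\Psi_\omega(\zeta)=c\,\chi(\zeta)\chi(1/\zeta)\quad\text{for some }c>0.\tag{9}$$

Indeed, the Riccati equation writes the running cost as $c(\chi(\mathsf s)y_k)^2+x_k'Px_k-x_{k+1}'Px_{k+1}$. The last two terms together have symbol zero.

**Lemma 3 (Single-Input Algorithm).** *For $m=1$ in Case III, consistency at deficit $d\ge1$ is decidable in time $2^{O(d)}S^{O(1)}$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *For $m=1$ in Case III, consistency is NP-hard. Under ETH, it is not decidable in time $2^{o(d)}S^{O(1)}$. Both claims hold with $A$ orthogonal and $H(l)$ of full row rank, so that $l$ falls short of (4) by exactly $d$ samples.*

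*Proof.* Encode each clause of a 3-CNF formula by requiring the sum of its literals to equal $1+t_a+2t_b$, with two new binary variables $t_a,t_b$. This gives a linear system $Ct=g$ in $t\in\{0,1\}^v$, where $v$ is linear in the numbers of variables and clauses.

Use the plant (6) with $m=1$ and $n=4v$. Take $l=2v$, $y_{n-1}=1$, and $y_j=0$ for all other $j<n+l$. The feedback $\chi$ reproduces these samples exactly when

$$\chi(\zeta)=\zeta^n+\alpha(\zeta),\qquad\deg\alpha<2v.\tag{10}$$

Let $\mathcal A$ be the affine space of pairs of univariate polynomials $(\beta,\gamma)$ with $\deg\beta\le v-1$, $\deg\gamma\le2v-2$, and

$$\gamma(i)=\beta(i)\ \ (1\le i\le v),\qquad C\operatorname{col}\{\beta(1),\dots,\beta(v)\}=g.$$

The formula is satisfiable exactly when $\mathcal A$ contains a pair with $\gamma=\beta^2$. We may assume $\mathcal A\neq\emptyset$. By interpolation, all such pairs have coefficients bounded by $2^{v^{O(1)}}$. Choose a rational simplex that spans $\mathcal A$ and contains, in its relative interior, all points of $\mathcal A$ obeying this bound. It has $r\le3v$ vertices.

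Put $\varrho=\zeta+1/\zeta$. For small rational $\eta>0$, define

$$\begin{aligned}
\alpha_\beta(\zeta)&=\eta(1-\zeta)\zeta^{v-1}\beta(\varrho),\\
\Psi_{\beta,\gamma}(\zeta)&=1+\eta^2(2-\varrho)\gamma(\varrho)+\zeta^n\alpha_\beta(1/\zeta)+\zeta^{-n}\alpha_\beta(\zeta).
\end{aligned}$$

If $\psi_j$ is the coefficient of $\zeta^j$ in $\Psi_{\beta,\gamma}$, then $\Psi_{\beta,\gamma}$ is the symbol of

$$\frac{\psi_0}{n+1}\sum_{j=0}^ny_{k+j}^2+2\sum_{j=1}^n\psi_jy_ky_{k+j}.$$

Take these forms at the vertices of the simplex as the features. An $\eta$ of polynomial bit length makes them positive definite. It also makes the absolute coefficients of $\alpha_\beta$ sum to less than one throughout the simplex, so that $\zeta^n+\alpha_\beta$ is stable. Normalized positive weights correspond to the relative interior of the simplex.

Suppose that (9) and (10) hold for $\Psi_{\beta,\gamma}$. Comparing the terms with exponent above $2v$ gives $c\alpha=\alpha_\beta$, and hence $\alpha(1)=0$. Evaluating at $\zeta=1$ gives $c=1$. The remaining terms give $\gamma=\beta^2$. Conversely, if $\gamma=\beta^2$, then $\chi=\zeta^n+\alpha_\beta$ satisfies (9) and (10).

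Consistency is therefore equivalent to satisfiability. Controllability gives $\operatorname{rank}H(l)=l$, so $d=r-1+2v\le5v$. Now use (F3). ∎

### 4.4 Diagonal Cost Matrices

The features above were tailored to the reductions. Hardness also holds for the feature class used in the LQR experiments of Jin et al. (2021), although here we make no claim about the rank condition.

**Theorem 3.** *In Case III, consistency is $\exists\mathbb R$-complete when the features are the squares of all state and input coordinates.*

*Proof.* Membership follows from Corollary 1. For hardness, we use an initial part of the segment to force the diagonal weights to imitate (7).

Take $\nu=1$ in Theorem 1. Write $v=\operatorname{col}\{y_k,y_{k+1}\}$ in monomial coordinates, and let $|\cdot|$ be the Euclidean norm. Decrease $\varepsilon$ until each form $\phi_i-\frac14|y_{k+1}|^2$, $i\le d$, has a strictly diagonally dominant matrix. Then

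$$\phi_i-\tfrac14|y_{k+1}|^2=\sum_f\kappa_{i,f}\,f(v)^2,$$

where $f$ runs over the forms $v_\alpha$ and $v_\alpha\pm v_\beta$ ($\alpha<\beta$), and all $\kappa_{i,f}$ are positive rationals. To obtain this, give the forms $v_\alpha\pm v_\beta$ the positive and negative parts of the matrix entry $(\alpha,\beta)$, each increased by the same small amount. Add one more pair $(r,f)$, with $f(v)=b(k+1)$ and $\kappa_{r,f}=d$.

The new plant has a state $y$ with $y_{k+1}=u_k$. For each pair $g=(i,f)$ it also has a *residual* state

$$\rho_g(k+1)=f(y_k,u_k)+o_g(k).$$

The offset $o_g$ is the output of a delay line of length $\Lambda$ that has its own input. This plant is controllable, and the offsets at times $k<\Lambda$ are fixed by the initial state. Up to a constant, a diagonal cost equals

$$\sum_{k\ge0}\Big(y_{k+1}'\Delta y_{k+1}+\sum_gq_g\,\rho_g(k+1)^2\Big)+\sum_g\mu_g\sum_{k\ge\Lambda}o_g(k)^2,\tag{11}$$

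where the diagonal matrix $\Delta$ and the numbers $q_g,\mu_g$ are positive and otherwise arbitrary.

The observed delay-line inputs are zero. By choosing the offsets, we can prescribe $y_0,\dots,y_{l-1}$ and the residuals at times $1,\dots,l-1$ independently. Set them to zero except in the following tests, placed one each at the times $k=3,6,\dots,l-4$. The number of tests defines $l$.

1) There is one test for each $i\le d$, each $\alpha<\beta$ and each sign. The residuals at time $k+1$ of the forms $v_\alpha$, $v_\beta$ and $v_\alpha\pm v_\beta$ of feature $i$ are $1/\kappa$, $\pm1/\kappa$ and $-1/\kappa$, each with its own $\kappa$. Stationarity in $y_k$ and $y_{k+1}$ says that the three ratios $q/\kappa$ are equal. Together these tests say that $q_{i,f}=\theta_i\kappa_{i,f}$ for some $\theta>0$.

2) In one further test, $y_{k+1}=\mathbf 1$. For every $i\le d$, the residual at time $k+1$ of each coordinate form of $y_{k+1}$ is $-1/(4\kappa)$. Stationarity then says that $\Delta=\frac14(\mathbf 1'\theta)I$.

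Finally, put $\Lambda=l+2$. All offsets at times $l-1$, $l$ and $l+1$ are zero, except that the pair $(r,f)$ has offset $-2$ at time $l-1$. The last observed input gives $b(l)=1$ and makes the other coordinates of $y_l$ zero.

Stationarity in $y_1,\dots,y_{l-2}$ involves only observed quantities, so consistent weights must pass the tests. For weights that pass them, put $\omega_r=q_{r,f}/d$. Continue $y_0,\dots,y_{l-1}$ by placing the minimizer of (8) in $(b(l),c(l),e(l),z(l+1))$. Set all other later coordinates and all delay-line inputs to zero.

This sequence is stationary for (11). For $y_1,\dots,y_{l-2}$ this follows from the tests, and for the later $y_k$ from the splitting in Step 3 of Theorem 1. For the delay-line inputs it holds because the residuals they affect are zero. A finitely supported stationary point of the convex cost (11) is optimal.

The optimal trajectory thus matches the segment exactly when the minimizer of (8) has $(b,c,e)=(1,0,0)$, that is, when (5) holds. The reduction in Corollary 1 completes the proof. ∎

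## 5 Numerical Example

The following example can be checked by hand. Take Case I with $T=1$ and

$$x_{k+1}=x_k+u_k,\qquad\phi_1=x^2+u^2,\qquad\phi_2=13x^2+(u-3x)^2 .$$

Observe $x_0=4$ and $u_0=-3$. Then $H(1)=[-6,\ -30,\ 1]$, so $d=1$.

For $\omega=(1-\tau,\tau)$, the optimal last input is $u_1=3\tau x_1$, and the cost-to-go is $(1+21\tau-9\tau^2)x_1^2$. Stationarity in $u_0$ becomes

$$9\tau^2-9\tau+2=0 .$$

The consistent weights are therefore $(2/3,1/3)$ and $(1/3,2/3)$. They predict $u_1=1$ and $u_1=2$ respectively, so the bound in Lemma 1 is attained.

With the second sample,

$$H(2)=\begin{bmatrix}-4&14-6u_1&1\\2u_1&2u_1-6&1\end{bmatrix}.$$

Its kernel is spanned by $(2,1,0)$ if $u_1=1$, and by $(1,2,0)$ if $u_1=2$. One sample has turned a nonlinear problem into a linear one.

## 6 Conclusions

The rank condition of the recovery matrix can ask for arbitrarily many more samples than identification needs. Even so, unless NP = RP, no polynomial-time method can stop one sample before $H(l)$ meets it on all linear-quadratic problems. A small deficit can be tolerated when deciding consistency: a constant one for finite horizons, and a logarithmic one for a single input and an infinite horizon. Under ETH, the exponents of both algorithms are optimal up to constant factors.

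These are worst-case statements, and they do not rule out early recovery on typical plants. We also leave open whether multi-input, infinite-horizon consistency is decidable in polynomial time at a fixed deficit.

## Appendix A: Proof of Lemma 1

Let $\omega$ be consistent. Its costates satisfy

$$\lambda_k=\nabla_x(\omega'\phi)+A'\lambda_{k+1},\qquad0=\nabla_u(\omega'\phi)+B'\lambda_{k+1}.$$

Since the features are quadratic forms, it follows that

$$\lambda_k'x_k-\lambda_{k+1}'x_{k+1}=2\,\omega'\phi(x_k,u_k).$$

Sum over $k\ge l$. The boundary term vanishes in all three cases, so

$$\lambda_l'x_l=2V(\omega),\tag{12}$$

where $V(\omega)$ is the optimal cost-to-go from $x_l$ at time $l$. The state $x_l$ is fixed by the samples.

Suppose that there are three distinct consistent vectors with $\mathbf 1'\omega=1$. The kernel of $H(l)$ is two-dimensional, so the three vectors $\operatorname{col}\{\omega,\lambda_l\}$ lie on a line. One of them is a convex combination of the other two, say $\omega=t\omega^{(1)}+(1-t)\omega^{(2)}$ with $0<t<1$. By (12),

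$$V(\omega)=tV(\omega^{(1)})+(1-t)V(\omega^{(2)}).$$

The cost of the optimal continuation for $\omega$ is the same combination of its costs under $\omega^{(1)}$ and $\omega^{(2)}$. Those costs are at least $V(\omega^{(1)})$ and $V(\omega^{(2)})$, so equality holds in both. By uniqueness, the three continuations coincide. Any two normalized consistent vectors belong to such a triple, which proves the lemma. ∎

## Appendix B: Proof of Lemma 2

The adjoint of multiplication by $L$ is $\partial=\sum_{i\in I}\theta_i\,\partial/\partial X_i$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$. The minimizer solves

$$F-\varepsilon\,\Pi(LF+\partial F)=\varepsilon L,$$

and the operator on the left is invertible by hypothesis.

Put $R=\sum_{i\in I}\theta_i^2$. Since $\partial L^k=kRL^{k-1}$, this operator preserves the span of $L,\dots,L^D$. Hence $F=\sum_{k=1}^Df_kL^k$. With $f_0=1$ and $f_{D+1}=0$, comparing degrees gives

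$$f_k=\varepsilon f_{k-1}+\varepsilon(k+1)Rf_{k+1},\qquad1\le k\le D.$$

If $f_D=0$, then this recursion, read downward, gives $f_0=0$. So $f_D\ne0$.

For $|\alpha|=D$, the multinomial theorem gives $\langle X^\alpha,L^D\rangle=D!\,\theta^\alpha$. Polynomials homogeneous of different degrees are orthogonal. Therefore $\langle p,F\rangle=D!\,f_D\,p(\theta)$. ∎

## Appendix C: Proof of Lemma 3

**Independent states.** Suppose that $x_0,\dots,x_{l-1}$ are linearly independent. The samples confine the monic polynomial $\chi$ to an affine space of dimension $n-l$. Since $\operatorname{rank}H(l)\le l$,

$$(r-1)+(n-l)\le d.$$

Scale $\omega$ so that $c=1$ in (9), and express $\omega_i>0$ as $\omega_it_i^2=1$ with new real unknowns $t_i$. Adding the squares of these equations and of the coefficient equations in (9) gives one equation of degree at most six in $O(d)$ unknowns. Consistent weights exist exactly when $\chi$ is stable at one of its solutions.

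At every solution, $\chi$ has no root on the unit circle, because $\Psi_\omega$ is positive there. Stability is therefore constant on each connected component of the solution set. By (F4), one point in each component can be computed in time $2^{O(d)}S^{O(1)}$.

At each such point, apply the Schur–Cohn stability test. It requires the signs of $n$ determinants of order $O(n)$, which can be computed in time polynomial in $n$ and in the size of the univariate representation.

**Dependent states.** Otherwise, let $x_j$ be the first state in the span of its predecessors. Write this relation as $\pi(\mathsf s)x_0=0$, with $\pi$ monic of degree $j\le n$.

An optimal closed loop is linear, time-invariant and stable. So if consistent weights exist, then $\pi$ is stable and $\pi(\mathsf s)y_k=0$ for all $k\ge0$. This leaves one candidate trajectory $y^*$. Reject if $\pi$ is unstable or if $y^*$ disagrees with the samples.

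In the remaining case $y^*$ decays exponentially. By convexity, it is optimal for $\omega>0$ exactly when it is stationary:

$$\Psi_\omega(\mathsf s)\,y^*_k=0\quad\text{for all }k\ge n.$$

The left side, as a sequence in $k$, is annihilated by $\pi(\mathsf s)$. Its first $j$ terms therefore suffice. They are linear and homogeneous in $\omega$, so consistency reduces to a linear program with the constraint $\omega\ge\mathbf 1$. ∎
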